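# DUAL STOCHASTIC DOMINANCE BEYOND THE SECOND DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogryczak and Ruszczyński showed that the absolute Lorenz curve is conjugate to the expected shortfall function and characterizes second degree stochastic dominance. We determine how far this duality extends. We consider, on an atomless probability space, dominance relations generated by closed, affinely invariant cones of concave nondecreasing utility functions, where the cone includes the utilities that rank means and worst outcomes. For each such relation we introduce a dual relation and a Lorenz functional. The conjugacy formula, the Lorenz characterization of dominance, and a dual description of all consistent closed concave objectives are each equivalent to one condition: the cone is closed under optimal risk sharing. The condition holds for dominance of every real degree from two to three, and for dominance under decreasing absolute risk aversion. It fails for every degree above three. In particular, a closed coherent risk measure is consistent with third degree dominance exactly when its set of densities is closed under mean-preserving third degree improvements.

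**Key words.** Stochastic dominance, Fenchel duality, Lorenz curve, mean–risk analysis, coherent risk measures, Kusuoka representation, risk sharing.

**AMS subject classifications.** Primary, 60E15, 91B06, 52A41; Secondary, 91G70, 90C15

**1. Introduction.** Second degree stochastic dominance (SSD) can be described in terms of outcomes or in terms of probability levels. Ogryczak and Ruszczyński [19, Thms. 3.1 and 3.2] proved that the two descriptions are conjugate. For an integrable outcome $X$ with quantile function $F_X^{(-1)}$,

$$F_X^{(-2)}(p):=\int_0^pF_X^{(-1)}(\alpha)\,d\alpha=\sup_\eta\{p\eta-\mathbb E(\eta-X)_+\},\tag{1.1}$$

and $X$ dominates $Y$ if and only if $F_X^{(-2)}\ge F_Y^{(-2)}$. From this they derived the consistency of mean–risk models based on the tail Value-at-Risk and on Gini's mean difference.

For the second degree the theory has since been completed. A closed concave objective is consistent with SSD exactly when its conjugate is monotone in the concave order, and it is then an infimum of penalized mixtures of Lorenz values (Kusuoka [13], Dana [5]). Mao and Wang [15] described the consistent monetary risk measures without assuming convexity. There are versions for transformed outcome or probability scales [10, 14], and for relations between the first and the second degree [16].

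Above the second degree the quantile model breaks down. A further integration of $F_X^{(-2)}$ produces a relation different from third degree dominance (TSD) [17]. The only weighted averages of quantiles consistent with TSD are combinations of the mean and the worst outcome [3, 23]. Individual consistent measures are known, notably semideviations [18] and higher moment measures [12, 6], and the latter suffice to test dominance (Pichler [20]). Consistency of differentiable functionals can be checked through local utility functions [4]. To our knowledge, however, no counterpart of the theorems of Kusuoka and Dana has been available for any degree above two.

We obtain such a counterpart by conjugating the whole class of utility functions. This gives a relation between the weights assigned to scenarios, and a *Lorenz functional* which reduces to (1.1) for SSD and zero–one weights. Theorem 3.4 gives a necessary and sufficient condition, for the utility classes of Definition 2.1, under which the full duality holds. Theorem 4.3 shows that dominance of real degree $r\ge2$ satisfies the condition if and only if $r\le3$. For $r>3$ no relation between densities, of any form, describes the consistent coherent measures.

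Two ingredients come from earlier work. Utility functions were identified as Lagrange multipliers of dominance constraints by Dentcheva and Ruszczyński [7, 8], and Lemma 3.1 is a version of their duality that needs no constraint qualification. Also, for smooth utilities, it is classical that risk sharing preserves convex marginal utility and decreasing risk aversion (see [25, 11]). We know of no earlier statement of the corresponding property for degrees strictly between two and three.

Section 2 specifies the dominance relations, and §3 contains the general duality theorem. In §4 we decide which of the classical relations satisfy its condition. The consequences for mean–risk models are drawn in §5.

Throughout, $(\Omega,\mathcal B,\mathbb P)$ is atomless and $\mu_X=\mathbb EX$. We write $\mathcal C$ for the set of upper semicontinuous concave functions $w:\mathbb R\to[-\infty,\infty)$ that are not identically $-\infty$, and $w'$ for the right derivative. Conjugates are taken in the concave sense,

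$$w^*(z)=\inf_x\{xz-w(x)\},$$

so that $w^{**}=w$ and $w(x)+w^*(z)\le xz$. The function $\iota$ equals $0$ on $[0,\infty)$ and $-\infty$ elsewhere.

**2. Dominance Relations and Consistent Objectives.** Convergence in $\mathcal C$ means convergence of hypographs. It implies $\limsup w_n(x)\le w(x)$ for every $x$, and it is unaffected by changing $w_n$ outside $[-n,n]$. We use three standard facts [21, Thms. 7.17, 11.34, 7.6].

- (H1) If $\operatorname{dom}w$ has interior points, then $w_n\to w$ if and only if $w_n(x)\to w(x)$ on a dense set. The convergence is then locally uniform off the boundary of $\operatorname{dom}w$.
- (H2) $w_n\to w$ if and only if $w_n^*\to w^*$.
- (H3) If the $w_n$ are uniformly bounded above on bounded sets, and $w_n(x_n)=0$ for a bounded sequence $x_n$, then a subsequence converges in $\mathcal C$.

For $w\in\mathcal C$ the functional $X\mapsto\mathbb Ew(X)\in[-\infty,\infty)$ is concave and weakly upper semicontinuous on $\mathcal L_1$. Moreover,

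$$\mathbb Ew^*(Y)=\inf_Z\{\mathbb EYZ-\mathbb Ew(Z)\},\qquad Y\in\mathcal L_1,\tag{2.1}$$

where $Z$ runs over the variables with finitely many values, all in the relative interior of $\operatorname{dom}w$. To see this, take a sequence $z_k$ dense in that set and apply monotone convergence to $\min_{k\le n}(Yz_k-w(z_k))$.

DEFINITION 2.1. *A set $\mathcal W\subset\mathcal C$ is a* closed cone *if it is closed under convergence in $\mathcal C$, multiplication by positive numbers, addition of constants, and sums that are not identically $-\infty$. A* utility class *is a closed cone $\mathcal U$ of nondecreasing functions which contains the identity and $\iota$, and is invariant under the substitutions $x\mapsto\alpha x+\beta$ with $\alpha>0$.*

A closed cone defines a relation on $\mathcal L_1$:

$$X\succeq_{\mathcal W}Y\quad\Leftrightarrow\quad\mathbb Ew(X)\ge\mathbb Ew(Y)\ \text{ for all }w\in\mathcal W.$$

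By Jensen's inequality, every conditional expectation of $X$ dominates $X$. For a utility class, dominance implies that the means and the essential infima are ordered.

In the following two examples $u\in\mathcal C$ is nondecreasing, and $(a,\infty)$ is the interior of its domain, with $a\ge-\infty$.

*Dominance of degree $r\ge2$.* Let $\mathcal U_r$ consist of the functions $u$ for which

$$u'(x)=b+\int(\eta-x)_+^{r-2}\,\nu(d\eta),\qquad x>a,\tag{2.2}$$

with $b\ge0$ and a nonnegative measure $\nu$ on $(a,\infty)$. For $r=2$ the integrand is $\mathbb 1_{\{x<\eta\}}$, so $\mathcal U_2$ contains all nondecreasing members of $\mathcal C$. For $r=3$ the condition says that $u'$ is convex.

Each $\mathcal U_r$ is a utility class. Only closedness for $r>2$ needs an argument. If $u_n\to u$, then by (H1) the measures $(\eta-x_0)_+^{r-2}\nu_n(d\eta)$ have bounded mass for each $x_0>a$ and large $n$. Helly's theorem on $[x_0,\infty]$ and a diagonal argument with $x_0\downarrow a$ give (2.2) for $u$, the mass at infinity being absorbed into $b$.

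The relation defined by $\mathcal U_r$ is the usual dominance of degree $r$ [24, 9]:

$$\mu_X\ge\mu_Y\quad\text{and}\quad\mathbb E(\eta-X)_+^{r-1}\le\mathbb E(\eta-Y)_+^{r-1}\ \text{ for all }\eta\in\mathbb R.\tag{2.3}$$

Necessity of (2.3) is immediate. Conversely, if (2.3) holds and $\mathbb Eu(Y)>-\infty$, then $Y\ge a$, and hence $X\ge a$. Integration of (2.2) and Fubini's theorem give $\mathbb Eu(X)\ge\mathbb Eu(Y)$.

*Dominance under decreasing absolute risk aversion* (DARA) [22]. Let $\mathcal U_D$ consist of the functions $u$ for which $u'$ is log-convex or identically zero on $(a,\infty)$. This property is preserved by sums and limits, so $\mathcal U_D$ is a utility class. The members with $a>-\infty$ do not alter the relation. Indeed, the exponential utilities already order the essential infima, and on $[a,\infty)$ each member is a decreasing limit of finite members, obtained by continuing $\log u'$ linearly to the left of $a+1/n$.

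We now describe the objectives. Fix $q\in[1,\infty]$, and give $\mathcal L_q$ and $\mathcal L_{q'}$, where $1/q+1/q'=1$, the weak topologies of their pairing. An *objective* is a nondecreasing, concave, upper semicontinuous functional $V:\mathcal L_q\to[-\infty,\infty)$ that is not identically $-\infty$. By the Fenchel–Moreau theorem,

$$V(X)=\inf_{Z\in\mathcal L_{q'}}\{\mathbb EXZ-V^*(Z)\},\qquad\text{where}\quad V^*(Z)=\inf_{X\in\mathcal L_q}\{\mathbb EXZ-V(X)\},\tag{2.4}$$

and $V^*(Z)=-\infty$ unless $Z\ge0$.

Let $\mathcal D$ be the set of probability densities in $\mathcal L_{q'}$. An objective is *coherent* if $V(X)=\inf_{Z\in\mathcal A}\mathbb EXZ$ for a nonempty closed convex set $\mathcal A\subset\mathcal D$, called its *envelope*. Then $-V$ is a coherent risk measure in the sense of [2].

DEFINITION 2.2. *A functional $V$ is* consistent *with $\mathcal U$ if $X\succeq_{\mathcal U}Y$ implies $V(X)\ge V(Y)$.*

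When $V$ is the mean less $\alpha$ times a risk measure, this is the $\alpha$-consistency of [19].

**3. Dual Dominance and the Lorenz Functional.** Let $\mathcal U$ be a utility class, and put $\mathcal U^*=\{u^*:u\in\mathcal U\}$. The members of $\mathcal U^*$ equal $-\infty$ on the negative half-line. The set $\mathcal U^*$ is closed by (H2), and it contains $\iota^*=\iota$. It is invariant under positive multiples, addition of affine functions, and the substitutions $z\mapsto mz$ with $m>0$. It need not be closed under sums.

We abbreviate $\succeq_{\mathcal U}$ to $\succeq$. For integrable $W$ and $Z$ with $Z\ge0$ we define the *dual dominance relation* by

$$W\succeq^*Z\quad\Leftrightarrow\quad\mathbb Ev(W)\ge\mathbb Ev(Z)\ \text{ for all }v\in\mathcal U^*.$$

It implies $W\ge0$ and $\mathbb EW=\mathbb EZ$. The *Lorenz functional* of $X\in\mathcal L_1$ is

$$\Lambda_X(Z)=\inf\{\mathbb EXW:\ W\in\mathcal L_\infty,\ W\succeq^*Z\},\qquad Z\in\mathcal L_\infty,\ Z\ge0.\tag{3.1}$$

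As a function of $X$ it is nondecreasing, concave, positively homogeneous and upper semicontinuous. Its consistency is the point at issue. We begin with a multiplier rule, which will be applied both to outcomes and to weights.

LEMMA 3.1. *Let $\mathcal W$ be a closed cone, $X\in\mathcal L_\infty$ and $Z\in\mathcal L_1$. Suppose that $\mathbb Ew(X)>-\infty$ for some $w\in\mathcal W$. Then*

$$\inf\{\mathbb EX'Z:\ X'\in\mathcal L_\infty,\ X'\succeq_{\mathcal W}X\}=\sup_{w\in\mathcal W}\{\mathbb Ew(X)+\mathbb Ew^*(Z)\},\tag{3.2}$$

*and the supremum is attained when it is finite.*

Proof. Denote the infimum by $\gamma$, and note that $\gamma\le\mathbb EXZ$. The inequality $w(x)+w^*(z)\le xz$ shows that the supremum is at most $\gamma$. We may therefore assume that $\gamma$ is finite.

Fix an integer $K\ge\|X\|_\infty$. The set $D=\{X':|X'|\le K\}$ is $\sigma(\mathcal L_\infty,\mathcal L_1)$-compact. No element of $D$ satisfies both $\mathbb EX'Z\le\gamma-1/K$ and $X'\succeq_{\mathcal W}X$. By compactness there are $w_1,\dots,w_n\in\mathcal W$, with $n\ge1$ and all $\mathbb Ew_i(X)$ finite, such that the functions

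$$f_0(X')=\mathbb EX'Z-\gamma+1/K,\qquad f_i(X')=\mathbb Ew_i(X)-\mathbb Ew_i(X')$$

are never simultaneously nonpositive on $D$.

These functions are convex, lower semicontinuous and bounded below on $D$. Hence the set of $y\in\mathbb R^{n+1}$ such that $y\ge f(X')$ for some $X'\in D$ is nonempty, closed, convex and bounded below, and it omits the origin. Strict separation gives $\lambda\ge0$ with $\lambda\cdot y\ge\delta>0$ on this set. Since the set is bounded below, a small perturbation makes all $\lambda_i$ positive. We normalize $\lambda_0=1$. Then $\tilde w_K=\sum_{i\ge1}\lambda_iw_i$ belongs to $\mathcal W$, and

$$\mathbb EX'Z+\mathbb E\tilde w_K(X)-\mathbb E\tilde w_K(X')\ge\gamma-1/K\qquad\text{for all }X'\in D.$$

Let $\hat w_K$ equal $\tilde w_K$ on $[-K,K]$ and $-\infty$ elsewhere, and put

$$G_K(x,z)=xz-\hat w_K(x)-\hat w_K^*(z)\ge0.$$

Minimizing over $X'$ by means of (2.1), we get

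$$\mathbb EG_K(X,Z)\le\mathbb EXZ-\gamma+1/K.\tag{3.3}$$

By Markov's inequality there is a bounded sequence $(x_K,z_K)$ with $G_K(x_K,z_K)\le C$ for some constant $C$. Adding a constant to $\tilde w_K$ does not change $G_K$, so we may assume that $\hat w_K(x_K)=0$. Then $\hat w_K(x)\le z_K(x-x_K)+C$ for all $x$.

By (H3), a subsequence of $\hat w_K$ converges to some $w\in\mathcal C$. The same subsequence of $\tilde w_K$ converges to $w$, so $w\in\mathcal W$. By (H2), along this subsequence,

$$\liminf G_K(x,z)\ge xz-w(x)-w^*(z).$$

Fatou's lemma and (3.3) now yield $\mathbb Ew(X)+\mathbb Ew^*(Z)\ge\gamma$. □

One half of the duality is valid for every utility class.

LEMMA 3.2. (i) *If $X,Y\in\mathcal L_1$ and $\Lambda_X\ge\Lambda_Y$, then $X\succeq Y$.*

(ii) *If an objective $V$ is consistent, then $W\succeq^*Z$ implies $V^*(W)\ge V^*(Z)$ for nonnegative $W,Z\in\mathcal L_{q'}$.*

Proof. (i) For $u\in\mathcal U$ and bounded $Z\ge0$, definition (3.1) gives

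$$\mathbb EXZ\ge\Lambda_X(Z)\ge\Lambda_Y(Z)\ge\mathbb Eu(Y)+\mathbb Eu^*(Z).$$

Formula (2.1) with $w=u^*$ then gives $\mathbb Eu(X)\ge\mathbb Eu(Y)$.

(ii) Let $V(X)>-\infty$. Choose conditional expectations $X_n$ of $X$ on finite partitions such that $X_n\to X$ in the norm of $\mathcal L_q$. Every bounded $X'\succeq X_n$ satisfies $V(X')\ge V(X)$. Hence, by Lemma 3.1,

$$\begin{aligned}V^*(Z)+V(X)&\le\sup_{u\in\mathcal U}\{\mathbb Eu(X_n)+\mathbb Eu^*(Z)\}\\&\le\sup_{u\in\mathcal U}\{\mathbb Eu(X_n)+\mathbb Eu^*(W)\}\le\mathbb EX_nW.\end{aligned}$$

Let $n\to\infty$, subtract $V(X)$, and take the infimum over $X$. □

The converse statements depend on the following property.

DEFINITION 3.3. *A utility class $\mathcal U$ is* stable *if $v_1+v_2\in\mathcal U^*$ whenever $v_1,v_2\in\mathcal U^*$ and the sum is not identically $-\infty$.*

The function $(u_1^*+u_2^*)^*$ is the upper semicontinuous hull of $\sup_y\{u_1(y)+u_2(x-y)\}$. Stability therefore means that two members of the class who divide an outcome optimally act together like a member of the class.

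THEOREM 3.4. *For every utility class $\mathcal U$ and every $q\in[1,\infty]$ the following statements are equivalent.*

(a) *$\mathcal U$ is stable.*

(b) *For all $X\in\mathcal L_1$ and all bounded $Z\ge0$,*

$$\Lambda_X(Z)=\sup_{u\in\mathcal U}\{\mathbb Eu(X)+\mathbb Eu^*(Z)\}.\tag{3.4}$$

(c) *For all $X,Y\in\mathcal L_1$, we have $X\succeq Y$ if and only if $\Lambda_X\ge\Lambda_Y$.*

(d) *An objective $V$ on $\mathcal L_q$ is consistent if and only if $V^*$ is nondecreasing with respect to $\succeq^*$.*

(e) *There is a binary relation $\trianglerighteq$ on $\mathcal D$ such that a coherent objective is consistent if and only if its envelope $\mathcal A$ satisfies: $Z\in\mathcal A$ and $W\trianglerighteq Z$ imply $W\in\mathcal A$.*

*Under these conditions every consistent objective has the representation*

$$V(X)=\inf\{\Lambda_X(Z)-V^*(Z):\ Z\in\mathcal L_\infty,\ V^*(Z)>-\infty\}.\tag{3.5}$$

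Proof. (a)⇒(b). Under (a), $\mathcal U^*$ is a closed cone. Apply Lemma 3.1 to it, with the roles of $X$ and $Z$ exchanged. The hypothesis of the lemma holds because $\mathbb E\iota(Z)=0$.

(b)⇒(c). The right side of (3.4) is nondecreasing with respect to $\succeq$. The converse implication is Lemma 3.2(i).

(c)⇒(d). Necessity is Lemma 3.2(ii). Suppose that $V^*$ is nondecreasing with respect to $\succeq^*$. Conditional expectations of $Z$ on finite partitions dominate $Z$ and approximate it in norm. Thus the infimum for $V$ in (2.4) may be restricted to bounded $Z$ with $V^*(Z)>-\infty$. For such $Z$ and every bounded $W\succeq^*Z$,

$$\mathbb EXW-V^*(Z)\ge\mathbb EXW-V^*(W)\ge V(X).$$

Together with $\Lambda_X(Z)\le\mathbb EXZ$, this proves (3.5). By (c), $V$ is consistent.

(d)⇒(e). The conjugate of a coherent objective equals $0$ on its envelope and $-\infty$ elsewhere. We may therefore take $\succeq^*$ for $\trianglerighteq$.

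(e)⇒(a). We use only one consequence of (e): a nonempty intersection of two envelopes of consistent objectives is again such an envelope.

*Step 1.* Let $v\in\mathcal U^*$, let $1$ be an interior point of $\operatorname{dom}v$, and let $\gamma<v(1)$. We show that the objective $V$ with envelope

$$\mathcal A=\{Z\in\mathcal D:\mathbb Ev(Z)\ge\gamma\}$$

is consistent. Let $Y'\succeq Y$ and $V(Y)>-\infty$. The convex function

$$h(s,t)=\inf\{\mathbb EYZ:\ Z\in\mathcal L_{q'},\ \mathbb EZ=1+s,\ \mathbb Ev(Z)\ge\gamma+t\}$$

equals $V(Y)$ at the origin. Constant variables $Z$ show that $h<+\infty$ near the origin. Hence $h$ has a subgradient $(\eta,\lambda)$ there, and $\lambda\ge0$.

Put $w(z)=\eta(z-1)+\lambda(v(z)-\gamma)$. For $\lambda=0$ we interpret this as the limit in $\mathcal C$ as $\lambda\downarrow0$. Then $w\in\mathcal U^*$, and $\mathbb EYZ\ge V(Y)+\mathbb Ew(Z)$ whenever $\mathbb Ev(Z)$ is finite. By (2.1), $\mathbb Ew^*(Y)\ge V(Y)$. For $Z\in\mathcal A$ we have $\mathbb Ew(Z)\ge0$, and therefore

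$$\mathbb EY'Z\ge\mathbb Ew^*(Y')\ge\mathbb Ew^*(Y)\ge V(Y).$$

Thus $V(Y')\ge V(Y)$.

*Step 2.* Let $v=v_1+v_2\in\mathcal C$ with $v_1,v_2\in\mathcal U^*$. Put $u=v^*$, which is nondecreasing, and let $(a,\infty)$ be the interior of its domain. If $u$ is affine there, then $u\in\mathcal U$ by Definition 2.1. Otherwise take a compact interval $J\subset(a,\infty)$ on which $u$ is not affine.

Let $X$ be uniform on $J$, and put $Z_0=u'(X)$ and $m=\mathbb EZ_0$. The variable $Z_0$ is bounded, nonnegative and not constant, and $v(Z_0)=XZ_0-u(X)$. It follows that both $\mathbb Ev_i(Z_0)$ are finite, and that $m>0$ is an interior point of both domains. For $\varepsilon>0$, Jensen's inequality shows that Step 1 applies to

$$\mathcal A_i=\{Z\in\mathcal D:\ \mathbb Ev_i(mZ)\ge\mathbb Ev_i(Z_0)-\varepsilon\},\qquad i=1,2.$$

Both sets contain $Z_0/m$, so the objective $V$ with envelope $\mathcal A_1\cap\mathcal A_2$ is consistent. For $Z$ in this envelope,

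$$m\,\mathbb EXZ\ge\mathbb Eu(X)+\mathbb Ev(mZ)\ge\mathbb EXZ_0-2\varepsilon.$$

Consequently every bounded $X'\succeq X$ satisfies

$$\mathbb EX'Z_0\ge mV(X')\ge mV(X)\ge\mathbb EXZ_0-2\varepsilon.$$

Since $\varepsilon$ is arbitrary, the infimum in (3.2), for $\mathcal W=\mathcal U$ and $Z=Z_0$, equals $\mathbb EXZ_0$. Lemma 3.1 provides $u_J\in\mathcal U$ with $u_J(X)+u_J^*(Z_0)=XZ_0$ almost surely. Thus $u'(x)$ is a supergradient of $u_J$ at almost every $x\in J$. After adding a constant, $u_J=u$ in the interior of $J$.

If $a$ is finite, add $\iota(\cdot-a)$ to $u_J$. As $J$ increases to $(a,\infty)$, these functions converge to $u$ by (H1). Hence $u\in\mathcal U$. □

REMARK 1. The class $\mathcal U_2$ is stable, because $\mathcal U_2^*$ consists of all members of $\mathcal C$ with domain in $[0,\infty)$. If $\mathbb P(A)=p\in(0,1)$, then $W\succeq^*\mathbb 1_A$ means $0\le W\le1$ and $\mathbb EW=p$. Thus $\Lambda_X(\mathbb 1_A)=F_X^{(-2)}(p)$. In (3.4) we may then replace $u^*$ by its chord over $[0,1]$, whose conjugate is $-(\eta-x)_+$ up to a constant. Hence (3.4) becomes (1.1).

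For general $Z$ the Hardy–Littlewood inequality gives

$$\Lambda_X(Z)=\int_0^1F_X^{(-1)}(p)\,F_Z^{(-1)}(1-p)\,dp,$$

which is a nonnegative mixture of Lorenz values. So (c) becomes [19, Thm. 3.2], while (d) and (3.5) become the results of [13, 5].

REMARK 2. The absence of atoms was used only in (e)⇒(a). For a stable class, statements (b)–(e) and formula (3.5) also hold on a finite space of scenarios with arbitrary probabilities.

**4. Higher Degrees and Decreasing Risk Aversion.** We first treat TSD and DARA dominance together. Put $\varphi(z)=z$ for $\mathcal U_3$ and $\varphi(z)=\log z$ for $\mathcal U_D$. In both cases $u$ belongs to the class exactly when $\varphi(u')$ is convex on $(a,\infty)$, the constant $-\infty$ being allowed.

LEMMA 4.1. *For these two classes, $\mathcal U^*$ consists of the functions $v\in\mathcal C$ with domain in $[0,\infty)$ for which either the domain is a single point, or its interior is a half-line $(b,\infty)$ on which $v'(z)$ is a convex function of $\varphi(z)$. Both classes are stable.*

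Proof. One-point domains correspond to utilities that are affine on $\mathbb R$. For any other $u$ in the class, either $a$ is finite, or $\varphi(u')$ is convex, nonincreasing and nonconstant on $\mathbb R$. In both cases the supergradients of $u$ are unbounded above, so $\operatorname{dom}u^*$ is a half-line.

Now let $u\in\mathcal C$ be any nondecreasing function such that the domain of $v=u^*$ has interior $(b,\infty)$. For $x>a$ and $z>b$ we have $u'(x)\ge b$, $v'(z)\ge a$, and

$$z\ge u'(x)\quad\Leftrightarrow\quad x\ge v'(z).$$

Let $E$ be the set of points $(x,\varphi(z))$ with $x>a$ and $z>b$ that satisfy these inequalities. It is the part of the epigraph of $\varphi(u')$ strictly above the level $\varphi(b)$. With the axes exchanged, it is the part of the epigraph of $v'\circ\varphi^{-1}$ strictly above the level $a$. Each of the two functions is bounded below by the respective level, so each is convex if and only if $E$ is convex.

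This proves the description of $\mathcal U^*$. The description is preserved by sums. □

The dual relation can now be tested with a one-parameter family of functions. For $t>0$ and $z\ge0$ put $k_t(z)=\int_z^\infty(\varphi(t)-\varphi(\zeta))_+\,d\zeta$. Explicitly,

$$k_t(z)=\tfrac12(t-z)_+^2\ \text{ for }\mathcal U_3,\qquad k_t(z)=\Big(t-z-z\log\frac tz\Big)\mathbb 1_{\{z<t\}}\ \text{ for }\mathcal U_D.\tag{4.1}$$

PROPOSITION 4.2. *For these two classes and nonnegative $W,Z\in\mathcal L_1$,*

$$W\succeq^*Z\quad\Leftrightarrow\quad\mathbb EW=\mathbb EZ\ \text{ and }\ \mathbb Ek_t(W)\le\mathbb Ek_t(Z)\ \text{ for all }t>0.$$

*In particular, the dual of TSD is TSD with equal means.*

Proof. By Lemma 4.1, $-k_t+\iota\in\mathcal U^*$, which gives necessity.

Conversely, let $v\in\mathcal U^*$ with $\mathbb Ev(Z)>-\infty$, and let $b=\inf\operatorname{dom}v$. Then $Z\ge b$, and hence $W\ge b$ (use $k_b$ if $b>0$). If the domain is a single point, then $W=Z=b$.

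Otherwise let $v_n$ agree with $v$ on $[b+1/n,n]$. Continue $v_n'$ as a constant to the right of this interval, and continue $v_n'\circ\varphi^{-1}$ along its tangent to the left. Then $v_n'\circ\varphi^{-1}$ is convex and eventually constant. Thus $v_n$ is an affine function minus $\int k_t\,\nu_n(dt)$, for a finite measure $\nu_n\ge0$ on $[b+1/n,n]$. Hence $\mathbb Ev_n(W)\ge\mathbb Ev_n(Z)$. Since $v_n\downarrow v$ on $[b,\infty)$, monotone convergence completes the proof. □

The fractional degrees require a different argument, because the condition (2.2) is no longer local.

THEOREM 4.3. *For real $r\ge2$, the class $\mathcal U_r$ is stable if and only if $r\le3$.*

Proof. The cases $r=2$ and $r=3$ have been settled. Put $s=r-2$.

*The case $s>1$.* Let $u_1(x)=-(-x)_+^{s+1}/(s+1)$ and $u_2=u_1+\iota(\cdot+1)$. Both belong to $\mathcal U_r$, and for $z>0$

$$(u_1^*+u_2^*)'(z)=-z^{1/s}-\min(z^{1/s},1).$$

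Thus $u=(u_1^*+u_2^*)^*$ is finite on $\mathbb R$, with $u'(x)=(-x/2)^s$ on $[-2,0]$ and $u'(x)=(-x-1)^s$ for $x\le-2$. The one-sided derivatives of $u'$ at $-2$ are $-s$ and $-s/2$. For $s>1$, however, dominated convergence shows that every function of the form (2.2) is continuously differentiable on $(a,\infty)$. Hence $u\notin\mathcal U_r$.

*The case $0<s<1$.* We work with $m(y)=u'(-y)$. Call $m$ *regular* if it is a smooth bijection of $\mathbb R$ onto $(0,\infty)$, with $m'>0$, which equals an exponential $ce^{\kappa y}$ near $-\infty$. For such $m$ define

$$\rho_m(y)=\int_0^\infty m''(y-h)\,h^{-s}\,dh.$$

The convolution of $h_+^s$ and $h_+^{-s}$ is $Bh_+$, where $B=\Gamma(1+s)\Gamma(1-s)$. This gives Abel's inversion formula

$$B\,m(y)=\int(y-t)_+^s\,\rho_m(t)\,dt.\tag{4.2}$$

Hence $u\in\mathcal U_r$ whenever $\rho_m\ge0$.

We next express $\rho_m$ through the inverse function $I=m^{-1}$. Two integrations by parts give

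$$\rho_m(y)=s(1+s)\int_0^\infty\big[hm'(y)-(m(y)-m(y-h))\big]h^{-2-s}\,dh,\tag{4.3}$$

and this integral converges absolutely. Let $z=m(y)$. Put $\Delta(\zeta)=I(z)-I(z-\zeta)$ for $0<\zeta<z$, and $\Delta(\zeta)=+\infty$ for $\zeta\ge z$. The bracket in (4.3) equals

$$\int_0^\infty\big[\mathbb 1_{\{\zeta I'(z)<h\}}-\mathbb 1_{\{\Delta(\zeta)<h\}}\big]\,d\zeta.$$

For fixed $h$ both sets are initial intervals in $\zeta$, so the integrand has constant sign. Fubini's theorem therefore applies in (4.3), and it yields

$$\rho_m(y)=s\,I'(z)^{-1-s}H_I(z),\qquad H_I(z)=\int_0^\infty\Big[\zeta^{-1-s}-\Big(\frac{\Delta(\zeta)}{I'(z)}\Big)^{-1-s}\Big]d\zeta.\tag{4.4}$$

Now let $m_i(y)=\int(y-t)_+^sf_i(t)\,dt$ for $i=1,2$, where $f_i$ is a positive multiple of $e^t$ plus a smooth nonnegative function with compact support. These $m_i$ are regular, and the same convolution identity gives $\rho_{m_i}=Bf_i\ge0$. The corresponding utilities satisfy $(u_i^*)'=-I_i$, where $I_i=m_i^{-1}$. Hence $(u_1^*+u_2^*)^*$ corresponds to the regular function $m=I^{-1}$ with $I=I_1+I_2$.

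For fixed $z$ we have

$$\frac{\Delta(\zeta)}{I'(z)}=\theta_1\frac{\Delta_1(\zeta)}{I_1'(z)}+\theta_2\frac{\Delta_2(\zeta)}{I_2'(z)},\qquad\theta_i=\frac{I_i'(z)}{I'(z)}>0,\quad\theta_1+\theta_2=1.$$

The function $t\mapsto t^{-1-s}$ is convex, so

$$H_I(z)\ge\theta_1H_{I_1}(z)+\theta_2H_{I_2}(z)\ge0.$$

By (4.4) and (4.2), $u_1^*+u_2^*\in\mathcal U_r^*$.

These special utilities are dense in $\mathcal U_r$. Indeed, in (2.2) we may discretize $\nu$, replace $b$ by $bn^{-s}(n-x)_+^s$, and add $n(a-x)_+^s$ if $a$ is finite. We then smooth the atoms and add a small exponential density. Convergence follows from (H1).

Finally, let $v_1,v_2\in\mathcal U_r^*$ be arbitrary, with intersecting domains. If the intersection is a single point, then $v_1+v_2$ is the conjugate of an affine utility. Otherwise use (H2) to approximate each $v_i$ by conjugates of special utilities. By (H1) the sums converge to $v_1+v_2$ at all but at most four points, and hence in $\mathcal C$. Since $\mathcal U_r^*$ is closed, $v_1+v_2\in\mathcal U_r^*$. □

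**5. Mean–Risk Models with Lorenz Functionals.** Theorem 3.4, Lemma 4.1 and Proposition 4.2 combine into an explicit test of consistency.

THEOREM 5.1. *An objective $V$ on $\mathcal L_q$ is consistent with TSD, or with DARA dominance, if and only if $V^*(W)\ge V^*(Z)$ for all nonnegative $W,Z\in\mathcal L_{q'}$ such that*

$$\mathbb EW=\mathbb EZ\quad\text{and}\quad\mathbb Ek_t(W)\le\mathbb Ek_t(Z)\ \text{ for all }t>0,$$

*with the corresponding $k_t$ from (4.1). In particular, a coherent objective is consistent with TSD if and only if every density in $\mathcal D$ that dominates a member of its envelope in the third degree belongs to the envelope.*

For example, the mean less the standard semideviation has, in $\mathcal L_2$, the envelope

$$\{Z\in\mathcal D:\ \operatorname{Var}Z+(1-\operatorname{ess\,inf}Z)^2\le1\}.$$

A mean-preserving third degree improvement cannot raise the variance or lower the essential infimum. We thus recover the consistency of this model with TSD [18].

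COROLLARY 5.2. *Let $\mathcal U$ be stable, and let $V_1,V_2$ be consistent objectives with $V_1^*+V_2^*$ not identically $-\infty$. Then the upper semicontinuous hull of*

$$X\mapsto\sup_Y\{V_1(Y)+V_2(X-Y)\}$$

*is consistent. For dominance of any degree $r>3$ this fails for some pair of coherent objectives.*

Proof. The hull has the conjugate $V_1^*+V_2^*$, so Theorem 3.4(d) applies. For coherent objectives, adding conjugates amounts to intersecting envelopes. The proof of (e)⇒(a) and Theorem 4.3 therefore give the last assertion. □

We turn to the models of [19]. Their objectives have the form

$$S(X)=\int_0^1F_X^{(-1)}(\alpha)\,\omega(\alpha)\,d\alpha,$$

with a bounded nonincreasing density $\omega$. The tail Value-at-Risk has $\omega=\mathbb 1_{[0,p]}/p$, and the mean less the tail Gini measure has $\omega(\alpha)=2(p-\alpha)_+/p^2$. Each such model has a best consistent approximation from below, and this approximation is again concave.

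PROPOSITION 5.3. *Let $\mathcal U$ be stable, and let $Z=\omega(U)$ with $U$ uniform on $[0,1]$. Then $X\mapsto\Lambda_X(Z)$ is the greatest consistent functional on $\mathcal L_\infty$, concave or not, that does not exceed $S$.*

Proof. By the Hardy–Littlewood inequality, $S(X)$ is the minimum of $\mathbb EXW$ over the variables $W$ distributed as $Z$. Hence $\Lambda_X(Z)\le S(X)$, and Theorem 3.4(c) gives consistency. If $V\le S$ is consistent, then $V(X)\le V(X')\le\mathbb EX'Z$ for every bounded $X'\succeq X$. By (3.2) and (3.4), $V(X)\le\Lambda_X(Z)$. □

For the tail Value-at-Risk this construction leads to two familiar measures.

PROPOSITION 5.4. *Let $\mathbb P(A)=p\in(0,1)$ and $X\in\mathcal L_\infty$. Then*

$$\Lambda_X(\mathbb 1_A/p)=\sup_\eta\big\{\eta-p^{-1/(r-1)}\|(\eta-X)_+\|_{r-1}\big\}\qquad\text{for }\mathcal U_r,\ 2<r\le3,\tag{5.1}$$

$$\Lambda_X(\mathbb 1_A/p)=\sup_{\lambda>0}\big\{-\lambda\log\big(p^{-1}\mathbb Ee^{-X/\lambda}\big)\big\}\qquad\text{for }\mathcal U_D.\tag{5.2}$$

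Proof. Put $\psi(z)=z^{1/(r-2)}$ in the first case and $\psi(z)=\log z$ in the second. We claim that $W\succeq^*\mathbb 1_A$ if and only if

$$W\ge0,\qquad\mathbb EW=p,\qquad\mathbb EW\psi(W)\le p\,\psi(1).\tag{5.3}$$

Necessity holds because $-z\psi(z)$, on $[0,\infty)$, is the conjugate of a power utility or of an exponential utility in the class.

For sufficiency we need only consider $v=u^*\in\mathcal U^*$ with $v(0)$ and $v(1)$ finite, and we may assume $v(0)=0$. The ratio $v(z)/z$ is nonincreasing by concavity. It is also a convex function of $\tau=\psi(z)$. For $\mathcal U_D$ this follows from Lemma 4.1 and the identity $v(z)/z=\int_0^1v'(\theta z)\,d\theta$. For $\mathcal U_r$ we have $\sup u=0$, so (2.2) gives

$$\frac{v(z)}z=\inf_{x\ge a}\Big\{x+\frac1{r-1}\int\frac{(\eta-x)_+^{r-1}}{\tau^{r-2}}\,\nu(d\eta)\Big\},$$

and the expression in braces is jointly convex in $(x,\tau)$. Jensen's inequality for the probability measure with density $W/p$ now gives $\mathbb Ev(W)\ge p\,v(1)$. This proves the claim.

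After division by $p$, (5.3) describes the densities whose norm in $\mathcal L_{(r-1)/(r-2)}$ is at most $p^{-1/(r-1)}$, or whose relative entropy is at most $-\log p$. These are the known envelopes of the higher moment measure (5.1) [12, 6] and of the entropic Value-at-Risk (5.2) [1]. Conditioning on finite partitions shows that bounded densities suffice. □

For SSD the Lorenz values generate all consistent coherent objectives by mixtures and infima. One might expect the measures (5.1) to do the same for TSD, since they characterize the relation [20]. They do not, so the general weights in (3.5) are needed. For $c\in[0,\infty]$ write

$$T^c(X)=\inf\{\mathbb EXW:\ W\in\mathcal L_2,\ W\ge0,\ \mathbb EW=1,\ \|W-1\|_2\le c\}.$$

This is (5.1) with $r=3$ and $c^2=1/p-1$, completed by the mean and the essential infimum.

PROPOSITION 5.5. *Let $\mathcal U=\mathcal U_3$, and let $Z$ be uniform on $[0,2]$, as in the mean–Gini model. The functional $V(X)=\Lambda_X(Z)$ on $\mathcal L_\infty$ is not the infimum of any family of mixtures $\int T^c\,\nu(dc)$ with probability measures $\nu$ on $[0,\infty]$.*

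Proof. Let $\sigma=1/\sqrt3$. Every $W\succeq^*Z$ satisfies $\|W-1\|_2\le\sigma$, so $V\ge-\sigma$ on variables with mean $0$ and variance $1$. Equality holds for $X_0=(1-Z)/\sigma$.

For $\beta>0$ let $Y_\beta$ have mean $0$, variance $1$, and the two values $-\beta$ and $1/\beta$. The densities $1-\min(c,\beta)Y_\beta$ show that $T^c(Y_\beta)=-\min(c,\beta)$.

We first show that $\sigma_1:=-V(Y_1)<\sigma$. Otherwise a minimizing sequence of weights would converge in $\mathcal L_2$ to $W=1-\sigma Y_1$, and so $W\succeq^*Z$. But for $t=1+\sigma<2$,

$$\mathbb E(t-W)_+^2=\mathbb E(t-W)^2=\mathbb E(t-Z)^2>\mathbb E(t-Z)_+^2,$$

which contradicts Proposition 4.2.

In the same way $T^1(X_0)>-1$, because $1-X_0$ is negative with positive probability. Write $T^1(X_0)=-(1-\theta)$, with $0<\theta\le1$. The function $c\mapsto T^c(X_0)$ is convex, vanishes at $0$, and is at least $-c$. Hence

$$T^c(X_0)\ge-(1-\theta)c-\theta\min(c,1),\qquad0\le c<\infty.$$

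Let $M=\int T^c\,\nu(dc)$ satisfy $M\ge V$. Testing this on $Y_\beta$ with $\beta\to\infty$ gives $\int c\,\nu(dc)\le\sigma$. Testing it on $Y_1$ gives $\int\min(c,1)\,\nu(dc)\le\sigma_1$. Therefore

$$M(X_0)\ge V(X_0)+\theta(\sigma-\sigma_1),$$

and the positive gap does not depend on $M$. □

Finally, we record the resulting optimization models. For a bounded density $Z$, the quantity $\mu_X-\Lambda_X(Z)$ is a nonnegative, convex and positively homogeneous measure of risk, possibly infinite.

PROPOSITION 5.6. *Let $\mathcal U$ be stable, let $Q$ be a nonempty, convex, closed and bounded subset of $\mathcal L_q$ with $1<q<\infty$, and let $0<\lambda\le1$. Then the problem*

$$\max_{X\in Q}\ \big\{\mu_X-\lambda(\mu_X-\Lambda_X(Z))\big\}$$

*has a solution. Every solution is dominated by a solution that is efficient in $Q$ with respect to $\succeq$.*

Proof. The set $Q$ is weakly compact and the objective is weakly upper semicontinuous, so a solution exists. The sets $\{X'\in Q:X'\succeq X\}$ are weakly compact, so every chain in $Q$ has an upper bound. By Zorn's lemma every solution is dominated by an efficient point. That point is again a solution, by Theorem 3.4(c). □

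**6. Conclusions.** Within the utility classes of Definition 2.1, the duality between expected utilities and Lorenz functionals holds exactly when the class is closed under risk sharing. It then yields a characterization of dominance, a test of consistency in terms of the conjugate, and the representation (3.5) of all consistent closed concave objectives. This covers every degree $r\in[2,3]$ and DARA dominance. For $r>3$ the higher moment measures still test dominance, but no relation between densities describes the consistent coherent models.

For TSD and DARA dominance the dual relation is given by the explicit inequalities of Proposition 4.2. For $2<r<3$ we have not obtained a comparable one-parameter test.
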